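# On the Sample Complexity of Optimal Transport Regularized by an Arbitrary Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the value of optimal transport regularized by a $\varphi$-divergence, given $n$ samples from each marginal. Existing guarantees require $\varphi$ to be superlinear. This leaves out the Hellinger, reverse KL, Jensen–Shannon and total variation regularizers, and all Tsallis regularizers of order below one. Writing the dual problem through an optimized certainty equivalent with utility $u$, we show that dimension-free learning is possible for all bounded costs if and only if $\mathrm{dom}(u)=\mathbb R$. If $\varphi$ is differentiable at $1$, it is possible for costs in $[0,B]$ if and only if $2B\le-\inf\mathrm{dom}(u)$.

We then find the rate when the domain is not full. Suppose $u'$ has a pole of order $\alpha$, the cost is $|x-y|^p$ on $[0,1]^d$ with $p\le2$, and $D=d/p>2$. For small fixed regularization, the minimax rate is
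$$n^{-\min\{1/2,\ \max\{1/D,\ 1-(D-1)/\alpha\}\}}$$
up to logarithms, and the plug-in estimator attains it. For $\alpha>2$ there are thus two critical dimensions, with a new regime between them. The same analysis gives the optimal dependence on the regularization strength for all $L^k$ regularizers with $k>1$.

## 1 Introduction

The optimal transport (OT) cost between two distributions is hard to estimate in high dimension. For the cost $|x-y|^p$ on $[0,1]^d$, with $p\le 2$ and $d>2p$, the worst-case error is of order $n^{-p/d}$ up to logarithms [5, 14, 17]. A standard remedy is to penalize a coupling by its divergence from the product of its marginals. With the Kullback–Leibler (KL) divergence this restores the rate $n^{-1/2}$ [7, 19], and recent work shows the same for many other divergences [8, 9, 23].

These results assume that the generator $\varphi$ of the divergence satisfies $\varphi(z)/z\to\infty$. Many classical divergences grow only linearly, and several of them have been studied as transport regularizers [16, 22]. To our knowledge, it was unknown whether they remove the curse of dimensionality, and what rate holds if they do not.

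We answer both questions using an idea from risk-sensitive reinforcement learning. Mortensen and Talebi [15] study Markov decision processes whose objective is a recursive optimized certainty equivalent (OCE), and identify the domain of the utility as what decides learnability. With a full domain, the variational formula for the OCE turns the estimation error into a linear sampling error. Without it, transitions too rare to be observed can change the value by a constant. We show that the same mechanism governs regularized OT, where pairs $(x,y)$ of tiny product mass play the role of rare transitions.

### 1.1 Main Contributions

We first characterize the regularizers with dimension-free sample complexity: they are exactly those whose utility has full domain (Theorems 1 and 3). For generators differentiable at $1$, we also find the exact range of costs at which learnability is lost (Corollary 1). Sufficiency of a full domain was known under smoothness assumptions [9, 23]. Necessity and the threshold are new.

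Our main result is the minimax rate in fixed dimension when the marginal utility has a pole (Theorems 2 and 4). As the dimension grows, the rate is first parametric, then follows an intermediate power law, and finally equals that of unregularized OT. For the Hellinger, reverse KL, Jensen–Shannon and total variation regularizers, only the last regime occurs when $d>2p$.

Finally, for $L^k$ regularizers with $k>1$, we determine the minimax rate jointly in $n$ and the regularization strength, up to logarithms. This improves the bound of [9] in the full-dimensional worst case and supplies a matching lower bound.

### 1.2 Related Work

**Entropic and unregularized OT.** Parametric rates for the KL regularizer appear in [7, 19, 21]. Its minimax risk, jointly in $n$ and the regularization strength, is studied in [24], and we claim nothing new for that case. Our use of the metric entropy of semiconcave potentials follows the unregularized theory [5, 10, 14].

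**General divergences.** Bayraktar, Eckstein and Zhang [1] gave dimension-dependent bounds. González-Sanz, Eckstein and Nutz [8] proved central limit theorems, and Yang and Zhang [23] proved a dimension-free bound. The closest work is by González-Sanz, Nutz and Stromme [9], whose bounds are explicit in the regularization strength. All four concern superlinear $\varphi$. Duality and algorithms beyond that case are treated in [22].

**Learnability and the domain of the utility.** Besides [15], a dichotomy based on superlinearity was found by Li [13] for distributionally robust optimization. Neither paper considers transport, and we use none of their theorems.

## 2 Setting: Regularized Transport and OCEs

**Notations.** We write $\mu(f)=\int f\,d\mu$ and $\operatorname{osc}f=\sup f-\inf f$. The total variation norm of a signed measure is $\|\cdot\|_1$, and $u'_\pm$ are one-sided derivatives. The symbols $\lesssim$, $\gtrsim$ and $C$ hide constants that depend only on $u$ and on the parameters $d,p,L$ below. They never depend on $n$, the strength $\lambda$, or the marginals.

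### 2.1 Optimized Certainty Equivalents

Let $\varphi:[0,\infty)\to(-\infty,\infty]$ be closed and convex with $\varphi(1)=0$. We assume that $\varphi$ is finite near $1$. Otherwise only the product coupling has finite divergence, and the transport value is a plain expectation. Subtracting a multiple of $z-1$ does not change the divergence, so we normalize $\varphi'_+(1)=0$. The associated utility is
$$u(t)=\inf_{z\ge0}\{\varphi(z)+zt\},\qquad \xi:=-\inf\mathrm{dom}(u)=\lim_{z\to\infty}\varphi(z)/z .$$
Let $\mathbb U$ be the set of these utilities. Each is closed, concave and nondecreasing, with $u(0)=0$ and $1\in\partial u(0)$. Its domain is full exactly when $\xi=\infty$. Moreover,
$$z\in\partial u(t)\iff -t\in\partial\varphi(z)\iff u(t)=\varphi(z)+zt .$$
The OCE of Ben-Tal and Teboulle [2] is
$$\mathrm{OCE}_\mu(W)=\sup_{\eta\in\mathbb R}\{\eta+\mu(u(W-\eta))\}.$$
It is concave and monotone in $W$, and commutes with adding constants. Regularizing with strength $\lambda$ replaces $\varphi$ by $\lambda\varphi$, and $u$ by $u_\lambda(t)=\lambda u(t/\lambda)$.

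For $\alpha>0$, let $\mathbb U^\alpha$ be the class of utilities with a *pole of order $\alpha$*. These have $0<\xi<\infty$, are differentiable on $(-\xi,\infty)$ with $u'$ convex, and satisfy, for some $C_0$,
$$u'(t-\xi)\le C_0t^{-\alpha}\quad(t>0),\qquad u'(t-\xi)\ge C_0^{-1}t^{-\alpha}\quad(0<t\le\xi).\tag{1}$$
The main example is the power (Tsallis) family
$$\varphi_k(z)=\frac{z^k-kz+k-1}{k(k-1)},$$
extended by continuity to $k=0$ (reverse KL) and $k=1$ (KL). For $k<1$ it has $\xi=\alpha=1/(1-k)$ and $u'(t-\xi)=(\alpha/t)^\alpha$. The Jensen–Shannon generator $z\log z-(z+1)\log\frac{z+1}2$ has $\xi=\log2$ and $u'(t-\xi)=1/(e^t-1)$, so $\alpha=1$.

### 2.2 Regularized Optimal Transport

Let $\mathcal X,\mathcal Y$ be compact metric spaces and let $c:\mathcal X\times\mathcal Y\to[0,B]$ be continuous. Decompose a coupling of $\mu$ and $\nu$ as $\pi=z\cdot(\mu\otimes\nu)+\pi^\perp$, with $\pi^\perp$ singular. The regularized value is
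$$T(\mu,\nu)=\inf_\pi\big\{\pi(c)+(\mu\otimes\nu)(\varphi(z))+\xi\|\pi^\perp\|_1\big\},$$
with $\infty\cdot0=0$.

For results in fixed dimension, take $\mathcal X=\mathcal Y=[0,1]^d$, $p\in(0,2]$ and $L\ge1$. Let $\mathcal H$ be the set of functions $h$ on the cube admitting a vector field $v$ with $|v|\le L$ and
$$|h(y')-h(y)-\langle v(y),y'-y\rangle|\le L|y'-y|^p\quad\text{for all }y,y'.$$
We call $c$ *$p$-regular* if all sections $c(x,\cdot)$ and $c(\cdot,y)$ lie in $\mathcal H$. This covers Lipschitz costs ($p=1$), $C^2$ costs ($p=2$), and $|x-y|^p$. After subtracting a constant, such a cost has $B\lesssim1$. Throughout,
$$D:=d/p>2 .$$

### 2.3 Learning Performance

An estimator knows $c$ and $u$, and observes $n$ independent samples from each of $\mu$ and $\nu$.

**Definition 1.** An estimator is *$(\varepsilon,\delta)$-correct* for $c$ if, for all $\mu,\nu$, it is within $\varepsilon$ of $T(\mu,\nu)$ with probability at least $1-\delta$. A utility is *learnable at range $B$* if for all $\varepsilon,\delta>0$ there is an $n$ such that every $(\mathcal X,\mathcal Y,c)$ with $0\le c\le B$ admits an $(\varepsilon,\delta)$-correct estimator.

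We write $\mathcal R_n(u)$ for the minimax expected absolute error when $c=|x-y|^p$ and $\mu,\nu$ range over all distributions on $[0,1]^d$.

## 3 The Plug-in Estimator

We analyze $\widehat T=T(\mu_n,\nu_n)$, where $\mu_n,\nu_n$ are the empirical measures. Computing it is a finite convex program. For finitely supported $\mu,\nu$ and functions $f,g$ on their supports, put
$$w(x,y)=c(x,y)-f(x)-g(y),\qquad J(f,g)=\mu(f)+\nu(g)+(\mu\otimes\nu)(u(w)).$$
Also put $G_f(y)=\mathrm{OCE}_\mu(c(\cdot,y)-f)$ for every $y\in\mathcal Y$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Let $\mu,\nu$ be finitely supported.*

*(a) $T(\mu,\nu)=\max_{f,g}J(f,g)=\max_f\{\mu(f)+\nu(G_f)\}$. Every optimal density $z$ and optimal pair $(f,g)$ satisfy $z\in\partial u(w)$ pointwise.*

*(b) Some optimal pair has $\operatorname{osc}g\le B$ and $w\ge-2B$.*

By (a), if $f$ is optimal for $(\mu,\nu)$ and $f'$ for $(\mu,\nu')$, then
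$$(\nu'-\nu)(G_f)\le T(\mu,\nu')-T(\mu,\nu)\le(\nu'-\nu)(G_{f'}).\tag{2}$$

Let $\beta_n$ be the supremum, over finitely supported $\mu,\nu$, of the one-sample biases $\mathbb ET(\mu_n,\nu)-T(\mu,\nu)$ and $\mathbb ET(\mu,\nu_n)-T(\mu,\nu)$.

**Lemma 2.** *For arbitrary $\mu,\nu$ and $s>0$,*
$$\mathbb P(|\widehat T-T|>2\beta_n+s)\le2e^{-ns^2/B^2},\qquad \mathbb E|\widehat T-T|\le2\beta_n+B/\sqrt n .$$

Our assumptions are symmetric in $x$ and $y$, so it suffices to bound one of the two biases.

## 4 Sample Complexity Analysis of the Plug-in Estimator

**Theorem 1.** *Let $u\in\mathbb U$ and $2B<\xi$. Then $\widehat T$ is $(\varepsilon,\delta)$-correct whenever*
$$n\ge\frac{4B^2}{\varepsilon^2}\max\{u'_-(-2B),\ \log(2/\delta)\}.$$

**Theorem 2.** *Let $c$ be $p$-regular, $\lambda\in(0,1]$ and $n\ge2$, and regularize with $u_\lambda$. The following hold for all $\mu,\nu$.*

*(i) For every $u\in\mathbb U$, $\ \mathbb E|\widehat T-T|\lesssim n^{-1/D}$.*

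*(ii) For $u\in\mathbb U^\alpha$ with $\alpha>D$,*
$$\mathbb E|\widehat T-T|\lesssim\begin{cases}\lambda^{1-D}\,n^{-1+(D-1)/\alpha},&\alpha<2(D-1),\\[2pt] \lambda^{1-D}\,n^{-1/2}\log n,&\alpha=2(D-1),\\[2pt] \lambda^{-\frac{\alpha(D-2)}{2(\alpha-D)}}\,n^{-1/2},&\alpha>2(D-1).\end{cases}$$

*(iii) For $\varphi=\varphi_k$ with $k>1$, $\ \mathbb E|\widehat T-T|\lesssim\lambda^{-\frac{D-2}{2(1+D(k-1))}}\,n^{-1/2}$.*

Table 1 combines these bounds with the results of Sections 5 and 6.

| Regularizer (strength $\lambda$) | Learnable at range $B$ | Minimax rate |
|---|---|---|
| Power $k\ge1$ (KL, $\chi^2$) | always | $n^{-1/2}$ |
| Capacity constraint $z\le1/\tau$, $\tau<1$ (CVaR) | always | $n^{-1/2}$ |
| Power $\frac12<k<1$ | iff $B\le\frac{\lambda}{2(1-k)}$ | three regimes (Corollary 2) |
| Hellinger ($k=\frac12$) | iff $B\le\lambda$ | $n^{-p/d}$ |
| Reverse KL ($k=0$) | iff $B\le\lambda/2$ | $n^{-p/d}$ |
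| Jensen–Shannon | iff $B\le\frac\lambda2\log2$ | $n^{-p/d}$ |
| Total variation, $\varphi=(1-z)_+$ | not if $B>\lambda$ | $n^{-p/d}$ |

*Table 1: Rates are for small fixed $\lambda$ and $d>2p$, up to logarithms.*

### 4.1 Comparison with Existing Sample Complexity Bounds

**Full domain.** Dimension-free bounds like Theorem 1 appear in [23] and [9, Corollary 3.2] for differentiable, finite $u$. We need a version without these assumptions, and with the exact argument $-2B$, to obtain the characterization.

**$L^k$ regularizers.** For Lipschitz costs, [9, Theorem 1.1] gives the factor $\lambda^{-d'/(2(1+d'(k-1)))}$ for any $d'$ above the smaller Minkowski dimension of the two supports. In the full-dimensional case, Theorem 2(iii) lowers the numerator of the exponent from $d$ to $d-2$. For the quadratic cost and $k=2$, it gives $\lambda^{-(d-4)/(2(d+2))}n^{-1/2}$. Both exponents are optimal by Theorem 4. Unlike [9], our bound does not adapt to intrinsic dimension.

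**Utilities with a pole.** We know of no earlier counterpart to Theorem 2(ii).

### 4.2 Proof of Theorem 1

Fix finitely supported $\mu,\nu$. Let $z$ be an optimal density, and let $(f,g)$ be as in Lemma 1(b). Define
$$Z(y)=\max_xz(x,y)\ge1,\qquad\tilde\nu(y)=\nu(y)\sum_x\mu_n(x)z(x,y).$$
Then $\tilde\nu$ is a probability measure with mean $\nu$. Since $\sum_x\mu(x)z(x,y)^2\le Z(y)$,
$$\mathbb E\big(\tilde\nu(y)/\nu(y)-1\big)^2\le Z(y)/n.\tag{3}$$
The following lemma plays the part of the simulation lemma of [15]. Related convexity arguments appear in [21, 9].

**Lemma 3.** *If $(\tilde f,\tilde g)$ is optimal for $(\mu_n,\nu)$, then*
$$\mathbb ET(\mu_n,\nu)-T(\mu,\nu)\le\mathbb E(\nu-\tilde\nu)(\tilde g).$$

*Proof.* Let $\psi(x)=\sum_y\nu(y)[cz+\varphi(z)](x,y)$, so that $T(\mu,\nu)=\mu(\psi)$. In the dual value for $(\mu_n,\nu)$, use
$$u(c-\tilde f-\tilde g)\le\varphi(z)+z\,(c-\tilde f-\tilde g).$$
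Since $\sum_y\nu(y)z(x,y)=1$, the terms in $\tilde f$ cancel. This leaves $T(\mu_n,\nu)\le\mu_n(\psi)+(\nu-\tilde\nu)(\tilde g)$. Take expectations. ∎

*Proof of Theorem 1.* Since $w\ge-2B$, we have $Z\le u'_-(-2B)$. Choose $\tilde g$ with $\operatorname{osc}\tilde g\le B$. By Lemma 3 and (3), the bias is at most
$$\tfrac B2\,\mathbb E\|\nu-\tilde\nu\|_1\le\tfrac B2\sqrt{u'_-(-2B)/n}\le\varepsilon/4 .$$
Apply Lemma 2 with $s=\varepsilon/2$. ∎

### 4.3 Proof of Theorem 2

When $u'$ has a pole, $Z$ admits no uniform bound. We instead bound the mass of the set where $Z$ is large, and treat each level of $Z$ at its own spatial scale.

Let $\mathcal G$ be the set of real-valued functions that are infima of subfamilies of $\mathcal H$, and let $\mathcal G_0=\{G\in\mathcal G:G(0)=0\}$. We use three lemmas, proved in Appendix B. Their constants depend only on $d,p,L$.

**Lemma 4.** *Every $G_f$ lies in $\mathcal G$. If $u\in\mathbb U^\alpha$, then for every optimal pair $(f,g)$, the function $g$ extends to an element of $\mathcal G$.*

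**Lemma 5.** *Let $\zeta_i$ be finitely many independent, bounded, random signed measures on a finite subset of the cube, and let $\Xi=\sum_i(\zeta_i-\mathbb E\zeta_i)$. For every $t>0$,*
$$\mathbb E\sup_{G\in\mathcal G_0}|\Xi(G)|\lesssim t\,\mathbb E\|\Xi\|_1+t^{1-D/2}\Big(\sum_i\mathbb E\|\zeta_i\|_1^2\Big)^{1/2}.$$

**Lemma 6.** *Suppose $u$ is differentiable on $(-\xi,\infty)$ and $z=u'(w)$. Let $w_*(y)=\min_xw(x,y)$. For every $t>0$,*
$$\sum_y\nu(y)\,u'(w_*(y)+t)\lesssim1+t^{-D}.$$

*Proof of Theorem 2.* Each claimed bound is $\gtrsim n^{-1/2}$, so by Lemma 2 it suffices to bound the bias. For (i), combine (2), Lemma 4 and Lemma 5, taking $\zeta_i=\delta_{Y_i}/n$ for the samples $Y_i\sim\nu$, and $t=n^{-1/D}$.

For the other parts, put $\kappa=1-D/\alpha$ in case (ii) and $\kappa=1+D(k-1)$ in case (iii). Let $M_0=\lambda^{-D/\kappa}\ge1$. In both cases $z=u_\lambda'(w)$.

**Step 1: the tail of $Z$.** We claim that for all $M\ge1$,
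$$\nu(Z\ge M)\le m(M):=\min\{1,\ C\lambda^{-D}M^{-\kappa}\}.\tag{4}$$

In case (ii), let $t=\lambda(C_0/M)^{1/\alpha}$. For bounded $M$ the claim is trivial, so assume $2t\le\lambda\xi$ and $t\le1$. If $Z(y)\ge M$, the upper bound in (1) gives $w_*(y)+\lambda\xi\le t$. The lower bound in (1) then gives $u_\lambda'(w_*(y)+t)\gtrsim M$. By Lemma 6, $\nu(Z\ge M)\lesssim t^{-D}/M$, which is (4).

In case (iii), let $t=\lambda\varphi_k'(M)-\lambda\varphi_k'(M/2)$, a constant multiple of $\lambda M^{k-1}$. If $Z(y)\ge M$, then $\lambda\varphi_k'(M)\le-w_*(y)\le2B$. Hence $t\lesssim1$ and $u'_\lambda(w_*(y)+t)\ge M/2$. Lemma 6 again gives (4).

**Step 2: summing over levels.** For each $M\in\{1,2,4,\dots\}$ with $M\le n$, let $\mathcal Y_M=\{M\le Z<2M\}$. For the largest such $M$, take $\mathcal Y_M=\{Z\ge M\}$ instead. Apply Lemma 5 to
$$\zeta_i(y)=\nu(y)z(X_i,y)\mathbf 1_{\mathcal Y_M}(y)/n,$$
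where $X_i\sim\mu$ are the samples. Then $\Xi$ is the restriction of $\tilde\nu-\nu$ to $\mathcal Y_M$.

Write $m=m(M)$. Since $\|\zeta_i\|_1\le1/n$ and $\mathbb E\|\zeta_i\|_1\le m/n$, we have $\sum_i\mathbb E\|\zeta_i\|_1^2\le m/n$. Also $\mathbb E\|\Xi\|_1\lesssim m\sqrt{M/n}$. This follows from (3) below the top level, and from $\mathbb E\|\Xi\|_1\le2m$ at the top level, where $M>n/2$. Taking $t=(mM)^{-1/D}$ and summing gives
$$\mathbb E\sup_{G\in\mathcal G_0}|(\tilde\nu-\nu)(G)|\lesssim n^{-1/2}\sum_{M=2^j\le n}m(M)^{1-1/D}M^{1/2-1/D}.\tag{5}$$

Let $\gamma=\frac12-\frac1D-\kappa(1-\frac1D)$. Each term of the sum is $\lesssim\min\{M^{1/2-1/D},\lambda^{1-D}M^\gamma\}$, and these two expressions agree at $M=M_0$. The sum is therefore at most a constant times
$$\lambda^{1-D}n^\gamma\ \ (\gamma>0),\qquad\lambda^{1-D}\log n\ \ (\gamma=0),\qquad M_0^{1/2-1/D}=\lambda^{-\frac{D-2}{2\kappa}}\ \ (\gamma<0).$$

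In case (ii), $\gamma=(D-1)/\alpha-1/2$. By Lemma 4, $\tilde g\in\mathcal G$, and $\nu-\tilde\nu$ annihilates constants. So Lemma 3 and (5) prove (ii).

**Step 3: case (iii).** Here $\gamma<0$, but Lemma 4 does not apply to $\tilde g$. Let $\tilde z,\tilde Z$ be the analogues of $z,Z$ for $(\mu_n,\nu)$, and let $\tilde G(y)=\mathrm{OCE}_{\mu_n}(c(\cdot,y)-\tilde f)$, so that $\tilde G\in\mathcal G$.

A direct computation gives $u_\lambda(w)=\lambda(1-z^k)/k$ when $z=u_\lambda'(w)$. Since $\tilde g(y)$ attains the supremum defining $\tilde G(y)$,
$$\tilde g=\tilde G-\lambda/k+r,\qquad0\le r(y)=\frac\lambda k\sum_x\mu_n(x)\tilde z(x,y)^k\le\lambda\tilde Z(y)^{k-1}.$$
The contribution of $\tilde G$ is bounded by (5). The tail bound (4) holds for both $Z$ and $\tilde Z$, so their $q$-th moments under $\nu$ are $\lesssim M_0^q$ for each fixed $0<q<\kappa$. Both $q=1$ and $q=2(k-1)$ are allowed, because $D>2$. By Cauchy–Schwarz and (3),
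$$\mathbb E(\nu-\tilde\nu)(r)\lesssim\sqrt{M_0/n}\;\lambda M_0^{k-1}=M_0^{1/2-1/D}n^{-1/2}.$$
Lemma 3 now gives (iii). ∎

## 5 Impossibility Results

If $\xi<\infty$, a coupling can put mass on an arbitrarily small set at a price of at most $\xi$ per unit. We use this to build two instances whose values differ by a constant, although their samples look alike. Let $b=-\varphi'_-(1)\in[0,\infty)$.

**Theorem 3.** *Let $u\in\mathbb U$ have $\xi<\infty$. Suppose that $B>\xi+b$, or that $b=0$ and $2B>\xi$. Then there is $\varepsilon>0$ such that, for every $n$, some cost with values in $[0,B]$ on a finite set admits no $(\varepsilon,\frac14)$-correct estimator.*

*Proof.* Let $\mathcal X=\mathcal Y=\{o\}\cup\{1,\dots,2N\}$ and $c=B'\mathbf 1\{x\ne y\}$, where $B'\le B$. For an $N$-element subset $S$ of $\{1,\dots,2N\}$, put $\mu_S=(1-m)\delta_o+m\,\mathrm{Unif}(S)$. The values
$$V_0=T(\mu_S,\mu_S),\qquad V_1=T(\mu_S,\mu_{S^c})$$
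do not depend on $S$. We first choose $m$ and $B'$ so that $V_1-V_0$ has a positive lower bound independent of $N$.

To bound $V_0$, mix the product coupling with the diagonal coupling, giving the latter weight $\tau$. The density is $1-\tau$ off the diagonal. Since $\varphi(z)\le\xi(z-1)$ for $z\ge1$, the diagonal of $S$ contributes at most $\xi\tau m$ to the divergence.

*Case 1: $B>\xi+b$.* Take $m=1$ and $B'=B$. Then $V_1=B$ and $V_0\le(1-\tau)B+\varphi(1-\tau)+\xi\tau$. As $\varphi(1-\tau)=b\tau+o(\tau)$, a small $\tau$ gives a positive gap.

*Case 2: $b=0$ and $\xi/2<B\le\xi$.* Take $B'\in(\xi/2,\xi)$ with $B'\le B$. The off-diagonal product mass is at most $2m$, so
$$V_0\le2m(1-\tau)B'+2m\varphi(1-\tau)+\xi\tau m+\varphi\Big(1+\frac{\tau m}{1-m}\Big).$$
The pair $f=g=B'\mathbf 1\{\cdot\ne o\}$ gives $V_1\ge2mB'+m^2u(-B')$, and $u(-B')$ is finite. Since $\varphi'(1)=0$,
$$V_1-V_0\ge m\big[\tau(2B'-\xi)-2\varphi(1-\tau)\big]-o(m)\qquad(m\to0),$$
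uniformly in $N$. Choose $\tau$ so that the bracket is positive, and then $m$ small.

Now draw $S$ uniformly at random. Under both hypotheses, the pattern of observations equal to $o$ has the same law. Given this pattern, the other observations are distinct with probability at least $1-2n^2/N$. On that event they form a uniformly random sequence of distinct labels, by symmetry. For $N=8n^2$, the two laws of the data are therefore within total variation distance $\frac14$.

If $2\varepsilon$ is smaller than the gap, an $(\varepsilon,\frac14)$-correct estimator would force this distance to be at least $\frac12$, a contradiction. ∎

**Corollary 1.** *A utility $u\in\mathbb U$ is learnable at every range if and only if $\mathrm{dom}(u)=\mathbb R$. If $\varphi$ is differentiable at $1$, then $u$ is learnable at range $B>0$ if and only if $2B\le\xi$.*

*Proof.* Theorems 1 and 3 leave only the case $2B=\xi$. There, apply Theorem 1 to the cost $(1-\eta)c$ with small $\eta>0$. This changes the value by at most $\eta B$. ∎

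**Remark 1.** The cost in Theorem 3 is the squared distance between vertices of a regular simplex. The impossibility therefore already holds for the quadratic cost on sets of diameter at most $\sqrt B$, when the dimension is unrestricted.

## 6 Lower Bounds

**Theorem 4.** *For each regularizer below there are $\lambda_0\in(0,1]$ and $q>0$ such that the following holds for all $\lambda\le\lambda_0$ and $n\ge2$.*

*(i) For $u\in\mathbb U^\alpha$,*
$$\mathcal R_n(u_\lambda)\gtrsim n^{-1/2}+(\log n)^{-q}\min\big\{n^{-1/D},\ \lambda^{1-D}n^{-1+(D-1)/\alpha}\big\}.$$

*(ii) For total variation, $\ \mathcal R_n(u_\lambda)\gtrsim(\log n)^{-q}\,n^{-1/D}$.*

*(iii) For $\varphi_k$ with $k>1$,*
$$\mathcal R_n(u_\lambda)\gtrsim(\log n)^{-q}\min\Big\{n^{-1/D},\ \lambda^{-\frac{D-2}{2(1+D(k-1))}}n^{-1/2}\Big\}.$$

The proof is in Appendix C. The hard instances consist of one heavy atom and a grid of $N$ light atoms, with neighbors at cost $t\asymp N^{-1/D}$. In part (i), each light atom has mass $1/n$. The pole caps the density between neighbors at about $(\lambda/t)^\alpha$. When this cap is much smaller than $n$, the regularizer cannot smooth out imbalances between light atoms, and these imbalances cost about $tN/n$. The largest admissible $N$ gives the stated rate.

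### 6.1 Discussion of Bounds

Theorems 2 and 4 identify the exponent of $n$ for every pole order.

**Corollary 2.** *Let $u\in\mathbb U^\alpha$ and fix $\lambda\le\lambda_0$. Up to constants and powers of $\log n$,*
$$\mathcal R_n(u_\lambda)\asymp\begin{cases}n^{-1/2},&2<D\le1+\alpha/2,\\ n^{-1+(D-1)/\alpha},&1+\alpha/2<D<\alpha,\\ n^{-1/D},&D\ge\alpha,\ D>2,\end{cases}$$
*and the plug-in estimator attains this rate.*

For example, take the quadratic cost and the Tsallis regularizer of order $0.9$, so that $\alpha=10$. The rate is $n^{-1/2}$ for $5\le d\le12$, then $n^{-(22-d)/20}$ for $12\le d\le20$, and $n^{-2/d}$ for $d\ge20$.

The bounds also match in $\lambda$ when $\alpha\le2(D-1)$, and for all powers $k>1$. Some restriction on $\lambda$ is necessary in Theorem 4(i), since Theorem 1 gives the parametric rate once $\lambda\xi>2B$.

## 7 Concluding Remarks

The domain of the utility decides whether a divergence makes transport learnable independently of dimension. When the marginal utility has a pole, its order determines the minimax exponent in each dimension.

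Some questions remain. We have not determined the logarithmic factors, or the optimal dependence on $\lambda$ in the parametric regime $\alpha>2(D-1)$. The exact threshold in $B$ is also open when $\varphi$ has a kink at $1$.

## Appendix A: Properties of the Plug-in Estimator

### A.1 Proof of Lemma 1

(a) The primal problem minimizes the closed convex function $(\mu\otimes\nu)(cz+\varphi(z))$ under affine marginal constraints. Its feasible set is compact. The point $z\equiv1$ is feasible and interior to the domain, so Lagrange multipliers exist [20, Theorem 28.2].

Minimizing the Lagrangian over $z$ gives $J$. Equality of the primal and dual values forces $u(w)=\varphi(z)+zw$ pointwise, that is, $z\in\partial u(w)$. Maximizing $J$ over each $g(y)$ gives the formula with $G_f$.

(b) Let $\Phi_W(\eta)=\eta+\mu(u(W-\eta))$. Supergradients of $u$ exceed $1$ at negative arguments and are below $1$ at large ones. So $\Phi_W$ tends to $-\infty$ in both directions, and has a largest maximizer $\eta(W)$. Clearly $\eta(W+a)=\eta(W)+a$ for constants $a$.

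The map $\eta(\cdot)$ is also monotone. Suppose that $W\le W'$ but $\eta:=\eta(W)>\eta':=\eta(W')$. Concavity of $u$ gives
$$\Phi_W(\eta)+\Phi_{W'}(\eta')\le\Phi_W(\eta')+\Phi_{W'}(\eta).$$
Then $\eta$ also maximizes $\Phi_{W'}$, a contradiction.

Replacing $g(y)$ by $\eta(c(\cdot,y)-f)$ in an optimal pair therefore preserves optimality and gives $\operatorname{osc}g\le B$. For each $x$, some $y'$ has $z(x,y')\le1$. Since $\varphi'_+(1)=0$, this implies $w(x,y')\ge0$. Hence $w(x,y)\ge w(x,y')-2B\ge-2B$ for all $y$. ∎

### A.2 Proof of Lemma 2

First let $\mu,\nu$ be finitely supported. By Lemma 1(a), $T$ is convex in each marginal, so $\mathbb E\widehat T\ge T$. Replacing one marginal at a time gives $\mathbb E\widehat T\le T+2\beta_n$. By (2) and $\operatorname{osc}G_f\le B$, changing one of the $2n$ observations changes $\widehat T$ by at most $B/n$. The McDiarmid and Efron–Stein inequalities give the two claims.

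In general, fix $\eta>0$. Choose measurable maps $\Pi_{\mathcal X},\Pi_{\mathcal Y}$ with finite range such that $|c(\Pi_{\mathcal X}x,\Pi_{\mathcal Y}y)-c(x,y)|\le\eta$. Pushing both marginals forward changes $T$ by at most $\eta$. Indeed, pushing a coupling forward does not increase its divergence. Conversely, a discrete coupling lifts to one with piecewise constant density and the same divergence.

The push-forward of an empirical measure is an empirical measure of the push-forward. Apply the finite case and let $\eta\to0$. ∎

## Appendix B: Missing Lemmas for Upper Bounds

We begin with a geometric lemma. Part (a) uses Minty's parametrization, which was applied to regularized transport in [4, 6]. Part (b) is essentially in [10].

**Lemma 7.** *Let $t\in(0,1]$.*

*(a) If $G$ is the minimum of a finite family $(h_i)$ in $\mathcal H$, then some subfamily of size $\lesssim t^{-D}$ has minimum at most $G+t$.*

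*(b) $\mathcal G_0$ has a $t$-net in the supremum norm whose log-cardinality is $\lesssim t^{-D}$.*

*Proof.* It suffices to reach accuracy $Ct$ and then rescale $t$. Put $r=t^{1/p}$ and $\Lambda=Lr^{p-2}\ge L$. Then $Ls^p\le Lt+\Lambda s^2$ for all $s\ge0$, so each $h\in\mathcal H$ satisfies
$$h(y')\le h(y)+\langle v(y),y'-y\rangle+\Lambda|y'-y|^2+Lt.\tag{6}$$

(a) Let $i(y)$ attain the minimum at $y$, and set $a(y)=3\Lambda y-v_{i(y)}(y)$. Adding two instances of (6) gives
$$\begin{aligned}[h_{i(y)}(y')-G(y')]+[h_{i(y')}(y)-G(y)]&\le\langle a(y')-a(y),y'-y\rangle-\Lambda|y'-y|^2+2Lt\\&\le\frac{|a(y')-a(y)|^2}{4\Lambda}+2Lt .\end{aligned}$$
Both brackets on the left are nonnegative. The range of $a$ lies in a ball of radius $C\Lambda$, so it splits into $\lesssim r^{-d}=t^{-D}$ pieces of diameter at most $\Lambda r$. Keep one index $i(y)$ for each piece. Within a piece, the right side is at most $3Lt$.

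(b) For $G=\inf_ih_i\in\mathcal G_0$, define
$$\bar G(y')=\inf_{i,y}\{h_i(y)+\langle v_i(y),y'-y\rangle+\Lambda|y'-y|^2\}.$$
By (6), $G-Lt\le\bar G\le G$. The function $\bar G-\Lambda|\cdot|^2$ is concave, $C\Lambda$-Lipschitz and bounded by $C\Lambda$.

Bronshtein's theorem [3] states that the convex, $1$-Lipschitz functions on $[0,1]^d$ bounded by $1$ have $\eta$-nets of log-cardinality $\lesssim\eta^{-d/2}$. This gives the bound $C(\Lambda/t)^{d/2}\lesssim t^{-D}$. ∎

### B.1 Proof of Lemma 4

Let $\rho$ be a real-valued concave function on $\mathbb R^{\operatorname{supp}\mu}$ that is monotone and commutes with adding constants. Its supergradients are probability vectors, and it is the infimum of its tangent planes. Since $\mathcal H$ is convex and closed under adding constants, the function $y\mapsto\rho(c(\cdot,y)-f)$ lies in $\mathcal G$. Taking $\rho=\mathrm{OCE}_\mu$ proves the first claim.

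Now let $u\in\mathbb U^\alpha$, and extend $u'$ by $+\infty$ on $(-\infty,-\xi]$. Then $u'$ is convex and decreases continuously from $\infty$ to $0$. In particular, it is strictly decreasing wherever it is finite and positive. So the equation $\mu(u'(W-\eta))=1$ has a unique solution, namely
$$\rho(W)=\sup\{\eta:\mu(u'(W-\eta))\le1\}.$$
This $\rho$ is monotone and commutes with adding constants. It is concave because $u'$ is convex. By Lemma 1(a) and the marginal constraint, $g(y)=\rho(c(\cdot,y)-f)$. ∎

### B.2 Proof of Lemma 5

Functions in $\mathcal G_0$ are bounded by a constant, which settles the case $t\ge1$. For $t<1$, choose $j_*$ with $2^{-j_*}\in(t/2,t]$. Take the nets of Lemma 7(b) at the scales $2^{-j}$, $0\le j\le j_*$. Replacing $G$ by its nearest point in the finest net costs at most $t\|\Xi\|_1$.

Symmetrize with independent signs $\epsilon_i$, and condition on the $\zeta_i$. The increments of $G\mapsto\sum_i\epsilon_i\zeta_i(G)$ are sub-Gaussian with parameter $V\|G-G'\|_\infty$, where $V^2=\sum_i\|\zeta_i\|_1^2$. Chaining through the nets bounds the expected supremum by
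$$CV\sum_{j\le j_*}2^{-j}2^{jD/2}\lesssim Vt^{1-D/2},$$
since $D>2$. Finally, $\mathbb EV\le(\mathbb EV^2)^{1/2}$. ∎

### B.3 Proof of Lemma 6

Apply Lemma 7(a), at scale $\min\{t,1\}$, to the functions $c(x,\cdot)-f(x)$. We obtain a set $I$ of size $\lesssim1+t^{-D}$ such that each $y$ has some $x\in I$ with $w(x,y)\le w_*(y)+t$. Since $u'$ is nonincreasing,
$$u'(w_*(y)+t)\le\sum_{x\in I}z(x,y).$$
Integrate against $\nu$, and use $\sum_y\nu(y)z(x,y)=1$. ∎

## Appendix C: Lower Bounds

We use paired perturbations [18] and priors with matching moments [12]. As in [11], one prior is much closer to zero in mean than the other. This lets us separate the two values without computing either of them.

### C.1 Moment-matching priors

**Lemma 8.** *Let $Q\ge1$ be an integer and $\tau\in(0,\frac14]$. There are symmetric random variables $U_0,U_1\in[-Q,Q]$, with $U_1\ne0$, whose moments agree up to order $2Q$. Moreover, both $V=U_0$ and $V=U_1-\tau\operatorname{sign}U_1$ satisfy $\mathbb E|V|\le3Q\tau^2$ and $\mathbb EV^2\le3Q\tau^2$.*

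*Proof.* Let $\Omega(x)=\prod_{j=-Q}^Q(x-j)$. For polynomials $P$ of degree at most $2Q$, Lagrange interpolation gives
$$\frac{P(\tau)+P(-\tau)}2=\sum_{j=-Q}^Q\gamma_jP(j),\qquad\gamma_j=\gamma_{-j}=\frac{\Omega(\tau)}{\Omega'(j)}\cdot\frac{\tau}{\tau^2-j^2}.$$
We have $|\Omega(\tau)|\le\tau(Q!)^2$ and $|\Omega'(j)|=(Q+j)!\,(Q-j)!\ge(Q!)^2$. Hence $|\gamma_j|\le4\tau^2/(3j^2)$ for $j\neq0$. Since $\sum_j\gamma_j=1$, it follows that $\gamma_0>0$.

The positive measures
$$\gamma_0\delta_0+\sum_{j\ne0}\gamma_j^+\delta_j\qquad\text{and}\qquad\tfrac12(\delta_\tau+\delta_{-\tau})+\sum_{j\ne0}\gamma_j^-\delta_j$$
therefore have equal moments up to order $2Q$, and their common mass is at least $1$. Normalize them to obtain the laws of $U_0$ and $U_1$. The bounds follow from $\sum_{j\ne0}|\gamma_j|j^2\le3Q\tau^2$. ∎

### C.2 Hard-to-learn construction

For an even integer $\ell$, let
$$\Gamma=\tfrac1{2\ell}\{0,\dots,\ell-1\}^d,\qquad N=\ell^d,\qquad o=(1,\dots,1).$$
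Distinct points of $\Gamma\cup\{o\}$ have cost at least $t:=2^{-p}N^{-1/D}$, and $c(o,y)\ge\frac14$ for $y\in\Gamma$. For $2N\le M\le n$, put $m=N/M$ and
$$\mu=(1-m)\delta_o+m\,\mathrm{Unif}(\Gamma).$$
By concavity and symmetry of $J$, the problem $(\mu,\mu)$ has an optimal pair of the form $(f,f)$. Let $z$ be an optimal density. Since $c(x,x)=0$,
$$w(x,y)=c(x,y)+\tfrac12\big(w(x,x)+w(y,y)\big).\tag{7}$$

**Proposition 1.** *There are $N_0$ and numbers $\vartheta_n\in(0,1)$ with $\vartheta_n\gtrsim(\log n)^{-2-1/(D-2)}$, depending only on $d,p$ and $n$, such that the following holds for every $u\in\mathbb U$. The number $N_0$ does not depend on $n$.*

*Let $N\ge N_0$ and $\sigma=\vartheta_n\sqrt{M/(2n)}$. Suppose that $w-t/2>-\xi$ off the diagonal, and put $\omega=u'_-(w-t/2)-u'_+(w+t/2)$ there. If*
$$\sum_{x\ne y}\mu(x)\mu(y)z(x,y)\le\frac m4,\qquad\sum_{x\ne y}\mu(x)\mu(y)\omega(x,y)\le\frac{m\sigma}{32},\tag{8}$$
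*then $\mathcal R_n(u)\gtrsim\vartheta_nN^{1-1/D}(Mn)^{-1/2}$, with a constant depending only on $d,p$.*

*Proof.* Split $\Gamma$ into $K=N/2$ pairs $(y_j,\bar y_j)$. Identify $\theta\in[-1,1]^K$ with the function equal to $\theta_j$ at $y_j$, to $-\theta_j$ at $\bar y_j$, and to $0$ at $o$. Let $\nu_\theta=(1+\theta)\mu$ and $F(\theta)=T(\mu,\nu_\theta)$.

Put $Q=\lceil\log_2n\rceil+4$ and $a=\sqrt{M/(2n)}<1$. Under prior $i\in\{0,1\}$, the $\theta_j$ are independent copies of $aU_i/Q$, with $\tau$ chosen in Step 2. Set $\vartheta_n=\tau/Q$ and $\Delta=tm\sigma$. Under prior $1$, let $s=\operatorname{sign}\theta$, a vector of independent uniform signs.

**Step 1: the priors are indistinguishable.** The sample from $\mu$ carries no information about $\theta$. An observation from $\nu_\theta$ falls in pair $j$ with probability $2/M$, whatever $\theta$ is. Condition on which pair, if any, each observation falls in, and let $n_j$ be the count for pair $j$.

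The pairs are then independent. Encode the observations in pair $j$ by signs $\chi\in\{\pm1\}^{n_j}$. Their density with respect to the uniform law is $\sum_I\mathbb E[\theta_j^{|I|}]\prod_{l\in I}\chi_l$. By Parseval's identity, the squared $L^2$ distance between the two densities is at most
$$4\sum_{l>2Q}\binom{n_j}la^{2l}.$$
Since $\mathbb E\binom{n_j}l\le(2n/M)^l/l!=a^{-2l}/l!$, this has expectation at most $8\cdot4^{-Q}$. Summing the resulting distances over pairs, the two laws of the data are within total variation distance $\sqrt2K2^{-Q}\le\frac1{16}$.

**Step 2: rounding the priors.** Let $\theta'=0$ under prior $0$, and $\theta'=\sigma s$ under prior $1$. The coordinates of $\theta-\theta'$ are independent and centered. By Lemma 8, their first absolute moment is at most $3Q\tau\sigma$ and their second moment is at most $3Q\sigma^2$. By (2) and Lemma 4,
$$|F(\theta)-F(\theta')|\le\sup_{G\in\mathcal G_0}|(\nu_\theta-\nu_{\theta'})(G)|.$$
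Apply Lemma 5 at scale $At$ to $\zeta_j=(\theta_j-\theta_j')(\delta_{y_j}-\delta_{\bar y_j})/M$. Since $t^{-D/2}\lesssim\sqrt K$,
$$\mathbb E|F(\theta)-F(\theta')|\le C\Delta\big(AQ\tau+A^{1-D/2}\sqrt Q\big).$$
Take $A=C_1Q^{1/(D-2)}$ and $\tau=1/(C_2AQ)$, with $C_1,C_2$ large. The right side is then at most $\Delta/1024$, and $\vartheta_n$ has the stated size.

**Step 3: sign perturbations raise the value.** Evaluate the dual for $(\mu,\nu_{\sigma s})$ at the pair $(f-ts/4,\ f+ts/4)$. This changes $w(x,y)$ by $e=\frac t4(s(x)-s(y))$. On the diagonal $e=0$. Off the diagonal $|e|\le t/2$, and concavity gives
$$u(w+e)\ge u(w)+ze-|e|\,\omega .$$
Let $\pi=z\cdot(\mu\otimes\mu)$. Since $\mu(s)=0$ and $\mu(s^2)=m$, the linear part of the dual changes by $t\sigma m/4$. The terms $ze$ contribute
$$\frac t4\sum_{x,y}\pi(x,y)(1+\sigma s(y))(s(x)-s(y))=\frac{t\sigma}4\Big(\sum_{x,y}\pi(x,y)s(x)s(y)-m\Big).$$
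The dual value at the unperturbed pair $(f,f)$ is $F(0)+\sigma\mu(sG_f)$. Using $\nu_{\sigma s}\le2\mu$, we obtain
$$F(\sigma s)\ge F(0)+\sigma\mu(sG_f)+\frac{t\sigma}4\sum_{x,y}\pi(x,y)s(x)s(y)-t\sum_{x\ne y}\mu(x)\mu(y)\omega(x,y).$$
By (8), the first sum is at least $m-2\pi(x\ne y)\ge m/2$, and the last term is at most $\Delta/32$ in size. Therefore
$$F(\sigma s)\ge F(0)+\tfrac3{32}\Delta+\sigma\mu(sG_f).$$
The final term is a sum of independent signs with bounded coefficients, so
$$\mathbb E|\sigma\mu(sG_f)|\le\sigma B\sqrt K/M\le C\Delta N^{1/D-1/2}\le\Delta/1024$$
once $N\ge N_0$.

**Step 4: testing.** By Markov's inequality, $F(\theta)\le F(0)+\Delta/32$ with probability at least $\frac{31}{32}$ under prior $0$. Likewise, $F(\theta)\ge F(0)+\Delta/16$ with probability at least $\frac{15}{16}$ under prior $1$.

Compare any estimator with the threshold $F(0)+3\Delta/64$. By Step 1, the two error probabilities of this test sum to at least $\frac{15}{16}$. Under one of the priors, the estimator thus errs by at least $\Delta/64$ with probability at least $\frac38$. Finally, $\Delta\asymp\vartheta_nN^{1-1/D}(Mn)^{-1/2}$. ∎

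### C.3 Proof of Theorem 4

If $\mu=\delta_0$ and $\nu$ is supported on $\{0,o\}$, then $T=d^{p/2}\nu(\{o\})$. Estimating $T$ then amounts to estimating a Bernoulli mean, so $\mathcal R_n\gtrsim n^{-1/2}$ for every utility. In particular, we may assume that $n$ is large.

**Part (i).** Take $M=n$, so that $\sigma=\vartheta_n/\sqrt2$. Let $N$ be the largest $d$-th power of an even integer not exceeding
$$N_*=\frac{c_0\vartheta_n}{\log n}\min\{n,\ \lambda^{-D}n^{D/\alpha}\},$$
where $c_0$ is a small constant. The number $N_*$ grows at least polynomially in $n$, uniformly in $\lambda\le1$. So for large $n$ we have $N\asymp N_*$ and $N_0\le N\le n/2$.

Since $w(x,x)\ge-\lambda\xi$, (7) gives $w(x,y)-t/2\ge c(x,y)/2-\lambda\xi$ for $x\ne y$. By (1), both $z(x,y)$ and $\omega(x,y)$ are then $\lesssim(\lambda/c(x,y))^\alpha$.

Pairs inside $\Gamma$ therefore contribute, to each sum in (8), at most
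$$C\,\frac mn\Big(\frac\lambda t\Big)^\alpha\sum_{j\in\mathbb Z^d,\ 0<|j|_\infty<\ell}|j|^{-p\alpha}\ \lesssim\ \frac mn\,\lambda^\alpha N^{\max\{1,\alpha/D\}}\log n\ \lesssim\ c_0\vartheta_nm .$$
For small $c_0$, this is at most $m\sigma/64$.

Off-diagonal pairs containing $o$ have product mass at most $2m$ and cost at least $\frac14$. On them $z\le C\lambda^\alpha\le\frac1{16}$ if $\lambda_0$ is small, so they add at most $m/8$ to the first sum.

The function $u'_\lambda$ is convex, nonnegative and nonincreasing. On $[\frac18-\lambda\xi,\infty)$, its Lipschitz constant is thus at most $16u_\lambda'(\frac1{16}-\lambda\xi)\lesssim1$. So $\omega\lesssim t$ on the pairs containing $o$. Since $t$ decays polynomially in $n$ and $\sigma$ only logarithmically, these pairs add at most $m\sigma/64$ to the second sum for large $n$.

Hence (8) holds. Proposition 1 gives $\mathcal R_n(u_\lambda)\gtrsim\vartheta_nN_*^{1-1/D}/n$, which is the claim.

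**Part (ii).** Here $\xi=0$ and $u_\lambda(v)=\min\{v,\lambda\}$ for $v\ge0$. All supergradients at $v>0$ are at most $\lambda/v$, and they vanish for $v>\lambda$. For pairs inside $\Gamma$, the argument of part (i) applies with $\alpha=1$. For pairs containing $o$, we have $z=\omega=0$ once $\lambda<\frac18$.

**Part (iii).** Take $M=2N$, and let $\kappa=1+D(k-1)$. Since $z(x,x)\le1/\mu(x)\le M$, we have $w(x,x)\ge-\lambda\varphi_k'(M)$. By (7), for $x\ne y$,
$$w(x,y)-\frac t2\ge\frac t2-\frac{\lambda M^{k-1}}{k-1}+\frac\lambda{k-1}.$$
The derivative $u'_\lambda$ vanishes on $[\lambda/(k-1),\infty)$. So $z=\omega=0$ off the diagonal whenever $N\le c_0\lambda^{-D/\kappa}$ for a small constant $c_0$, and then (8) holds.

Let $N_*=\min\{n/2,\ c_0\lambda^{-D/\kappa}\}$. If $N_*$ exceeds a sufficiently large constant, choose $N\le N_*$ with $N\asymp N_*$ as before. Proposition 1 gives
$$\mathcal R_n(u_\lambda)\gtrsim\vartheta_nN_*^{1/2-1/D}n^{-1/2},$$
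which is the claim. If $N_*$ is bounded, the claim follows from $\mathcal R_n\gtrsim n^{-1/2}$. ∎
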